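# Beyond One Report: Refinement of Local Differential Privacy Protocols on Exponentially Large Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frequency estimation protocols under local differential privacy (LDP) are usually ranked by variance. Refinement, the order used in quantitative information flow (QIF), depends on no metric, but it leaves standard protocols incomparable. We show that the two rankings meet when the anonymized reports of $n$ users are taken together, even if the domain is exponentially larger than $n$.

Suppose that protocol $A$ has more Fisher information than protocol $B$ by a fixed margin, and that both satisfy a regularity condition met by unary encoding, fully random local hashing and subset selection. Then any analysis of $B$'s shuffled reports with $N$ possible answers can be reproduced from $A$'s reports with error $O(\sqrt N e^{-cn^{1/3}})$. The bound is uniform over datasets, and hence over priors and bounded gain functions. It holds for domains of size up to $e^{cn}$, and for every domain when no value is too frequent.

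In the latter case variance orders the symmetric protocols for all such analysts and adversaries at once, and subset selection is universally optimal among them, up to an arbitrarily small fraction of the users. Some bound on $N$ is necessary: on large domains the reports themselves cannot in general be simulated. The proof rests on a dimension-free positivity theorem for tensor powers of signed channels.

## I. Introduction

Under LDP, each user randomizes her value before a collector sees it. The main application is frequency estimation over large domains such as words or URLs. The competing protocols include generalized randomized response (GRR), subset selection (SS), binary and optimized local hashing (BLH, OLH), symmetric and optimized unary encoding (SUE, OUE), and thresholded histogram encoding (THE). They are normally ranked by the variance of their estimates at a given budget $\varepsilon$ [2].

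Gonze, Fernandes, Arcolezi, Palamidessi and Bielova [1] object that this ranking is tied to one metric. They compare the seven protocols by refinement, which quantifies over all priors and gain functions. Refinement, however, often gives no verdict. They prove that the bit channels of SUE and OUE are incomparable, and they recall that no LDP mechanism on more than two secrets is universally optimal [4].

Their channels describe one report. A deployment collects $n$ reports, and its secret is a dataset. This leads to the question studied here: *when does one protocol, run on a whole population, give every analyst and every adversary at least as much as another?*

For a fixed domain size $k$ and $n\to\infty$, Le Cam's theory [5] suggests that Fisher information decides, and we claim no novelty for that regime. The usual argument estimates the distribution and replaces the data by a Gaussian vector, which needs $n\gg k$. Hashing protocols are designed for the opposite regime. There the conclusion is false: more Fisher information does not let one protocol simulate the reports of another (Proposition 2).

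**We prove that it does let one protocol simulate every decision drawn from the other's reports, provided the decision has at most $cn^{1/3}$ bits.** This covers hypothesis tests, guesses of a user's value, short lists of frequent items, and the estimate of any one frequency.

### A. Contribution

- We prove a refinement theorem for shuffled protocols whose error is stretched-exponentially small in $n$ and independent of $k$ (Theorem 1).
- We deduce that, when no value is too frequent, symmetric protocols are ordered by a single number, their inverse variance (Corollary 1). In particular OUE dominates SUE, and SS is universally optimal in the sense of Corollary 2.
- We show that the information condition, a bound on the number of answers, and a regularity condition are each needed (Propositions 1–3).
- We prove that tensor powers of certain signed channels send nonnegative symmetric functions to almost nonnegative ones, with no dependence on the dimension (Theorem 2).

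## II. Related Work

**Ranking LDP protocols.** Wang et al. [2] compare frequency estimators by variance. The optimality of SS for particular losses is studied in [6], [7]. Orders on single reports are studied in [1], [4], [8]. These results concern either a fixed loss or one report.

**Shuffling.** Jurado et al. [9] analyze shuffled GRR with QIF. Takagi and Liew [10] summarize privacy amplification by a scalar index, and Shvets [11] identifies the Fisher constant for neighboring binary datasets. We compare all datasets simultaneously. We use a bound of Han and Niles-Weed [12] to pass from independent users to a fixed dataset.

**Comparison of experiments.** Comparison for a bounded number of actions is classical [13]. Carter's bound on the Le Cam distance between multinomial and Gaussian experiments has order $k\log k/\sqrt n$ [14], and Gaussian equivalence can fail when the dimension is comparable to the sample size [15].

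Dominance of Fisher information at all input distributions is the *less noisy* order [16], [17]. That order tensorizes, so it gives dimension-free comparisons of mutual information and $\chi^2$-divergence. It does not by itself compare vulnerabilities. Kunisky [18] shows that Fisher information governs low-degree tests across noise models.

**Origins of the method.** Building a signed kernel and then controlling its negative part is the strategy of Lou, Bresler and Pananjady [19]. Theorem 2 is a finite-sample analogue of the positivity of Gaussian second quantization [20]. Its proof is a Lindeberg replacement, as in the invariance principle [21]. It tracks all derivatives of a polynomial at once, an idea familiar from work on polynomial threshold functions [22]. The main new ingredient is a convex potential for which replacement errors do not accumulate.

## III. Background and Preliminaries

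Let $\mathcal X=[k]$ with $k\ge2$. Let $\mathbb D\mathcal X$ be the set of distributions on $\mathcal X$, and $u$ the uniform one. We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $t^\pm=\max(\pm t,0)$. The symbol $\succeq$ denotes the semidefinite order, and $\Phi$ is the standard normal distribution function. Constants $c,K>0$ may change from line to line. They never depend on $n$, $k$ or the output alphabets.

### A. Local Differential Privacy

A channel $C$ is a finite row-stochastic matrix with no zero column. It is $\varepsilon$-LDP if $C_{x,y}\le e^\varepsilon C_{x',y}$ for all $x,x',y$. An input with law $\theta$ gives an output with law $\theta C$.

### B. Quantitative Information Flow

For a prior $\pi$ and a gain function $g$, the posterior vulnerability is
$$V_g(\pi,C)=\sum_y\max_w\sum_x\pi_xC_{x,y}\,g(w,x).$$
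We write $A\sqsubseteq B$ if $B=AW$ for a channel $W$. This holds exactly when $V_g(\pi,B)\le V_g(\pi,A)$ for all $\pi$ and $g$ [3].

### C. Shuffled Channels

A dataset is a vector $\mathbf x\in\mathcal X^n$, with empirical distribution $\theta_{\mathbf x}$. The channel $\mathrm{Sh}_n(C)$ applies $C$ independently to each entry and lists the reports in uniformly random order.

This is an adversary's view when reports are anonymized. It is also all that an order-independent analysis uses. Thus our statements about privacy assume a shuffler, while those about the utility of such analyses do not.

**Lemma 1** ([12, Theorem 1.2(3)]). *Let $P_1,\dots,P_n$ have average $\bar P$ and satisfy $\chi^2(P_i\|P_j)\le\chi$ for all $i,j$. Draw one independent sample from each and list the samples in random order. The resulting law has a density with respect to $\bar P^{\otimes n}$ whose second moment is at most $(1+\chi)^{1+\chi}$.*

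For an $\varepsilon$-LDP channel we may take $\chi=e^\varepsilon-1$. By Cauchy–Schwarz, every function $F$ of the reports then satisfies
$$\mathbb E_{\mathrm{Sh}_n(C)_{\mathbf x}}|F|\le K\,\|F\|_{L^2((\theta_{\mathbf x}C)^{\otimes n})}.\tag{1}$$

## IV. Leakage Measures

### A. Refinement for $N$ Actions

**Definition 1.** Let $P,Q$ be channels on datasets, and let $\mathcal D$ be a set of datasets. We write $P\sqsubseteq_{N,\beta}Q$ *on* $\mathcal D$ if the following holds. For every channel $f$ from the outputs of $Q$ to a set of $N$ actions, there is a channel $f'$ from the outputs of $P$ to the same set such that
$$\mathrm{TV}\big((Pf')_{\mathbf x},(Qf)_{\mathbf x}\big)\le\beta\qquad\text{for all }\mathbf x\in\mathcal D.$$

**Connection to QIF.** Taking $f$ to be an optimal strategy gives
$$V_g(\pi,Q)\le V_g(\pi,P)+\beta$$
for every prior on $\mathcal D$ and every $[0,1]$-valued gain function with $N$ actions. The prior may correlate the users arbitrarily.

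### B. Fisher Information

Define the zero-sum vector
$$\ell_C(y)=\big(C_{x,y}/(uC)_y-1\big)_{x\in\mathcal X}.$$
Then $(\theta C)_y=(uC)_y\,(1+\langle\theta,\ell_C(y)\rangle)$. Under $\varepsilon$-LDP the last factor lies in $[e^{-\varepsilon},e^\varepsilon]$.

Let $\ell=\ell_C(Y)$ with $Y\sim uC$, so that $\mathbb E\ell=0$. The Fisher information is the operator
$$I_C(\theta)=\mathbb E\,\frac{\ell\ell^\top}{1+\langle\theta,\ell\rangle}$$
on zero-sum vectors. It lies between $e^{-\varepsilon}I_C(u)$ and $e^\varepsilon I_C(u)$.

**Definition 2.** The channel $C$ is *$\sigma$-regular* if $\|\langle v,\ell\rangle\|_p\le\sigma\sqrt p\,|v|$ for all $v$ and all $p\ge2$.

For a regular LDP channel, Hölder's inequality gives
$$\mathbb E\big[\langle v,\ell\rangle^2\,|\langle\theta-\varphi,\ell\rangle|\big]\le K|v|^2|\theta-\varphi|,
\quad\text{hence}\quad
\|I_C(\theta)-I_C(\varphi)\|_{\rm op}\le K|\theta-\varphi|.\tag{2}$$

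## V. LDP Protocols and their Information

Call a channel *symmetric* if every permutation of its rows can be undone by a permutation of its columns. All seven channels of [1] are symmetric. As in the channel matrix of [1], local hashing draws its hash uniformly from all functions into a range of size $g$.

**Lemma 2.** *A symmetric $\varepsilon$-LDP channel $C$ is $\sqrt2e^\varepsilon$-regular. Moreover $I_C(u)=J(C)\,\mathrm{Id}$, where $J(C)=\mathbb E|\ell|^2/(k-1)$.*

The proof is in Appendix B.

**Subset selection and GRR.** With subsets of size $\omega=sk$, a direct computation gives
$$J=\frac{k}{k-1}\cdot\frac{s(1-s)(e^\varepsilon-1)^2}{(1+s(e^\varepsilon-1))^2}.\tag{3}$$
GRR is the case $\omega=1$.

**Unary encoding, THE and local hashing.** Each of these is equivalent to reporting $k$ independent bits. The bit of the true value equals 1 with probability $p$, and every other bit with probability $q$. For local hashing, the bits mark the values that hash to the reported bucket, and $q=1/g$.

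By the law of large numbers, $1+\ell_1$ converges in law, as $k\to\infty$, to the likelihood ratio of one bit. Bounded convergence gives
$$J\longrightarrow\frac{(p-q)^2}{q(1-q)}.$$
This is the reciprocal of the per-user variance by which [2] ranks protocols.

| Protocol | $\lim_{k\to\infty}J$ |
|---|---|
| SS, OUE | $\sinh^2(\varepsilon/2)$ |
| BLH, OLH (range $g$) | $(g-1)(e^\varepsilon-1)^2/(e^\varepsilon+g-1)^2$ |
| SUE | $4\sinh^2(\varepsilon/4)$ |
| THE | $(p-q)^2/(q(1-q))$, with $p,q$ as in [1] |
| GRR | $0$ |

For fixed $\varepsilon>0$, every protocol except GRR therefore has $J$ bounded below uniformly in $k$.

## VI. Formal Analysis of LDP Protocols

### A. Refinement of Populations

Call a dataset *$r$-spread* if $|\theta_{\mathbf x}-u|\le r$. This holds whenever no value has frequency above $r^2$, however few of the $k$ values occur.

**Theorem 1.** *Fix $\varepsilon,\sigma,\delta>0$. There are $c,r,K>0$, depending only on these, with the following property. Let $A,B$ be $\sigma$-regular $\varepsilon$-LDP channels on $k$ secrets, with $I_A(u)\succeq\sigma^{-2}\mathrm{Id}$. For any $n$ and $N$, put*
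$$\mathcal D=\{\mathbf x\in\mathcal X^n: I_A(\theta_{\mathbf x})\succeq(1+\delta)I_B(\theta_{\mathbf x})\},
\qquad\beta=K\sqrt N\,e^{-cn^{1/3}}.$$

*(a) If $k\le e^{cn}$, then $\mathrm{Sh}_n(A)\sqsubseteq_{N,\beta}\mathrm{Sh}_n(B)$ on $\mathcal D$.*

*(b) For every $k$, the same relation holds on the $r$-spread datasets in $\mathcal D$.*

The simulator turns each report of $A$ into an unbiased estimate of the user's one-hot vector. It feeds these estimates to $B$ and then to the analysis, as though they were probability vectors. The resulting output "probabilities" have the correct expectations but may be negative. The difficulty is to show that their negative parts are tiny.

**Definition 3.** A martingale difference sequence $a_1,\dots,a_n$ in $\mathbb R^d$ is *$(M,\gamma)$-admissible* if there are constants $\lambda_j\ge0$, with average at most $1-\gamma$, such that conditionally on the past
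$$\mathrm{Cov}(a_j)\preceq\lambda_j\mathrm{Id},\qquad
\|\langle v,a_j\rangle\|_p\le M\sqrt p\,|v|\quad(v\in\mathbb R^d,\ p\ge2).$$

**Theorem 2.** *Let $Z_1,\dots,Z_n$ be i.i.d. Suppose that $(a_j)$ and $(b(Z_j))$ are $(M,\gamma)$-admissible, with $0<\gamma<1$. For a symmetric function $f\ge0$ in $L^2$, put*
$$\mathcal Tf=\mathbb E_Z\Big[f(Z_1,\dots,Z_n)\prod_{j=1}^n\big(1+\langle a_j,b(Z_j)\rangle\big)\Big],$$
*where $a$ is held fixed in the expectation. Then*
$$\|(\mathcal Tf)^-\|_2\le Ke^{-cn^{1/3}}\|f\|_2,$$
*with $c,K$ depending only on $M$ and $\gamma$.*

The inner products here can be of order $\sqrt d$, so the product itself is far from positive. Theorem 2 is proved in Appendix A.

*Proof of Theorem 1.* We may assume that $n$ is large, by increasing $K$.

**Signed post-processing.** For $\varphi\in\mathbb D\mathcal X$, define
$$\hat\theta_\varphi(y)=\varphi+I_A(\varphi)^{-1}\frac{\ell_A(y)}{1+\langle\varphi,\ell_A(y)\rangle},
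\qquad T_\varphi(y,\cdot)=\hat\theta_\varphi(y)B.$$
Write $1+\langle\theta,\ell_A\rangle=1+\langle\varphi,\ell_A\rangle+\langle\theta-\varphi,\ell_A\rangle$. This shows that $\hat\theta_\varphi$ has mean $\theta$ under $\theta A$, for every $\theta$. Its coordinates sum to 1. Hence the rows of $T_\varphi$ sum to 1, and $AT_\varphi=B$.

The spectrum of $I_A(\varphi)$ lies in $[c,K]$. The same splitting, together with (2), therefore gives
$$I_A(\theta)^{1/2}\,\mathrm{Cov}_{\theta A}(\hat\theta_\varphi)\,I_A(\theta)^{1/2}\preceq(1+K|\theta-\varphi|)\,\mathrm{Id}.\tag{4}$$

**The simulator.** Let $Y_1,\dots,Y_n$ be the shuffled reports of $A$. We choose a reference point $\varphi_j$ for each report.

In case (b), let $\varphi_j=u$ for all $j$. In case (a), let $\varphi_j=u$ for $j\le n_0=\lceil rn\rceil$. For $j>n_0$, let $\varphi_j=\hat\varphi$, a point of $\mathbb D\mathcal X$ nearest in maximum norm to $n_0^{-1}\sum_{j\le n_0}\hat\theta_u(Y_j)$.

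Let $(f_w)$ be the given analysis of $B$'s reports. Since those reports are exchangeable, we may take each $f_w$ to be symmetric. Put
$$p_w=\sum_{z_1,\dots,z_n}f_w(z)\prod_jT_{\varphi_j}(Y_j,z_j).$$
Then $\sum_wp_w=1$. The simulator outputs $w$ with probability $f'_w=p_w^+/\sum_{w'}p_{w'}^+$, and
$$\tfrac12\sum_w|f'_w-p_w|=\sum_wp_w^-.\tag{5}$$

**The reference point.** Fix a dataset $\mathbf x$ covered by the statement, and let $\theta=\theta_{\mathbf x}$. Under $\theta A$, each coordinate of $\hat\theta_u-\theta$ is centered and subgaussian with constant $K$.

In case (a), a union bound under $(\theta A)^{\otimes n}$ shows that the initial average is within $r^2/4$ of $\theta$ in maximum norm, except with probability $2ke^{-c_1n}$. Here $c_1>0$ depends only on $r,\varepsilon,\sigma$. On the good event,
$$|\hat\varphi-\theta|^2\le2\max_x|\hat\varphi_x-\theta_x|\le r^2.$$
If $k\le e^{c_1n/2}$, then (1) shows that $|\hat\varphi-\theta|>r$ has probability at most $Ke^{-c_1n/4}$ under $\mathrm{Sh}_n(A)_{\mathbf x}$.

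For the analysis only, replace $\hat\varphi$ by $\theta$ on that event. The law of the output changes by at most this probability. Each $\varphi_j$ still depends only on earlier reports.

**Unbiasedness.** Condition on the shuffling permutation and integrate out $Y_n,Y_{n-1},\dots,Y_1$ in turn. Since $AT_\varphi=B$ for every $\varphi$,
$$\mathbb E_{\mathrm{Sh}_n(A)_{\mathbf x}}\,p_w=\mathbb E_{\mathrm{Sh}_n(B)_{\mathbf x}}\,f_w.\tag{6}$$

**Positivity.** Now let the $Y_j$ be i.i.d. from $\theta A$ and the $Z_j$ i.i.d. from $\theta B$. With $I=I_A(\theta)$, set
$$a_j=(1+\delta)^{-1/4}I^{1/2}\big(\hat\theta_{\varphi_j}(Y_j)-\theta\big),\qquad
b(z)=(1+\delta)^{1/4}I^{-1/2}\frac{\ell_B(z)}{1+\langle\theta,\ell_B(z)\rangle}.$$
Then $T_{\varphi_j}(Y_j,z)=(\theta B)_z\,(1+\langle a_j,b(z)\rangle)$, so $p_w=\mathcal Tf_w$.

Both sequences are martingale differences, and regularity gives the moment bounds of Definition 3. Since $\mathbf x\in\mathcal D$, we have $\mathrm{Cov}(b)\preceq(1+\delta)^{-1/2}\mathrm{Id}$.

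All but at most $\lceil rn\rceil$ of the $\varphi_j$ are within $r$ of $\theta$, and the rest are within $\sqrt2$. By (4), the constants $\lambda_j$ for $(a_j)$ can be taken with average at most $(1+\delta)^{-1/2}(1+Kr)$. Choose $r$ so that $1+Kr\le(1+\delta)^{1/4}$. Both sequences are then admissible with $\gamma=1-(1+\delta)^{-1/4}$.

Theorem 2 and (1) give
$$\mathbb E_{\mathrm{Sh}_n(A)_{\mathbf x}}\sum_wp_w^-\le Ke^{-cn^{1/3}}\sum_w\|f_w\|_2\le K\sqrt N\,e^{-cn^{1/3}},$$
where the last step uses $\sum_wf_w^2\le1$. Combining this with (5) and (6) proves the theorem. ∎

**Remark.** A whole histogram has too many possible values for Theorem 1, but its coordinates can be simulated separately. If each estimated frequency takes $N$ values, every loss that is a sum of $k$ coordinate losses in $[0,1]$ is reproduced within $k\beta$. This is negligible when $\log(kN)=o(n^{1/3})$.

### B. Comparing Mechanisms

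In this subsection $\beta=K\sqrt Ne^{-cn^{1/3}}$.

**Corollary 1** (Variance orders symmetric protocols). *Fix $\varepsilon,\delta,J_0>0$. There are $c,r,K>0$ with the following property. If $A,B$ are symmetric $\varepsilon$-LDP channels with*
$$J(A)\ge\max\{J_0,(1+\delta)J(B)\},$$
*then $\mathrm{Sh}_n(A)\sqsubseteq_{N,\beta}\mathrm{Sh}_n(B)$ on $r$-spread datasets, for all $n$, $k$ and $N$.*

*Proof.* By Lemma 2 and (2), if $r$ is small then $|\theta-u|\le r$ implies $I_A(\theta)\succeq(1+\delta/2)I_B(\theta)$. Apply Theorem 1(b). ∎

Here $\varepsilon$ is only a common upper bound on the two budgets. It affects the constants, while $J$ alone sets the direction of the comparison. A protocol with a smaller budget and a larger $J$ is the less private one after shuffling.

**OUE and SUE.** The ratio $J(\mathrm{OUE})/J(\mathrm{SUE})$ tends to $\cosh^2(\varepsilon/4)>1$. For every $\varepsilon>0$ and all large $k$, therefore,
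$$\mathrm{Sh}_n(\mathrm{OUE})\sqsubseteq_{N,\beta}\mathrm{Sh}_n(\mathrm{SUE})\quad\text{on $r$-spread datasets.}$$
This orders the pair whose bit channels are incomparable in [1].

**Corollary 2** (Universal optimality of SS). *Fix $\varepsilon>0$ and $\delta\in(0,1)$. Let $A$ be subset selection with the size $\omega$ that maximizes (3). Let $B$ be any symmetric $\varepsilon$-LDP channel, and let $B'$ erase its output with probability $\delta$. Then $\mathrm{Sh}_n(A)\sqsubseteq_{N,\beta}\mathrm{Sh}_n(B')$ on $r$-spread datasets, where $c,r,K$ depend only on $\varepsilon$ and $\delta$.*

*Proof.* Each column of $B$ is a nonnegative combination of vectors in $\{1,e^\varepsilon\}^k$, as in [24]. Hence $\ell_B(y)$ is a convex combination of $0$ and of the vectors $\ell$ of subset selection channels. By convexity of $|\cdot|^2$, we get $J(B)\le J(A)$.

Erasure preserves symmetry and LDP, and $J(B')=(1-\delta)J(B)$. Taking $\omega=\lfloor k/2\rfloor$ in (3) bounds $J(A)$ below uniformly in $k$. Apply Corollary 1. ∎

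### C. Necessity of the Hypotheses

The proofs for this subsection are in Appendix B.

**Proposition 1** (Information is needed). *Fix $\varepsilon,\delta>0$. There are $c,K>0$ with the following property. Let $A,B$ be $\varepsilon$-LDP, let $\theta\in\mathbb D\mathcal X$, and let $v$ be zero-sum with $\sum_x|v_x|=1$. Write $i_C=v^\top I_C(\theta)v$. If $i_B\ge(1+\delta)i_A$ and $ni_B\ge K$, then some prior and some $[0,1]$-valued gain function with two actions satisfy*
$$V_g(\pi,\mathrm{Sh}_n(B))\ge V_g(\pi,\mathrm{Sh}_n(A))+c.$$

With $\theta=u$ and $v=(e_1-e_2)/2$, this shows that the order of Corollary 1 is strict for large $n$, uniformly in $k$.

It also shows that frequent values matter. On two secrets, SUE and OUE are both binary randomized response followed by an erasure. SUE keeps the response with probability $p^2+q^2>1/2$, and OUE with probability $1/2$. Some adversary facing two-valued datasets therefore gains more from SUE.

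BLH is equivalent to the channel $H_\lambda$ that outputs $\xi\in\{\pm1\}^k$ with probability $2^{-k}(1+\lambda\xi_x)$, where $\lambda=\tanh(\varepsilon/2)$.

**Proposition 2** (A bound on the actions is needed). *Let $A=H_{1/4}$, and let $B$ be $H_{1/2}$ with its output erased with probability $7/8$. Both are symmetric, and $I_A(\theta)\succeq\frac32I_B(\theta)$ for all $\theta$.*

*Yet for every $r>0$ there is $c>0$ such that the following holds for all large $n$ and all $k\ge k_0(n)$. For every channel $W$, the outputs of $\mathrm{Sh}_n(A)W$ and $\mathrm{Sh}_n(B)$ are at total variation distance at least $c$ on some $r$-spread dataset.*

Thus Theorem 1(b) cannot be obtained by simulating the reports of $B$.

**Proposition 3** (Regularity is needed). *On $\mathcal X=\mathbb F_2^m$, let $A$ be BLH with $\lambda=1/2$ and a uniformly random linear hash. Let $B=H_{1/4}$. Then $I_A(\theta)\succeq\frac14\mathrm{Id}\succeq3I_B(\theta)$ for all $\theta$. Yet when $k/n$ is a large constant and $n\to\infty$, some two-action adversary gains a constant more from $\mathrm{Sh}_n(B)$ than from $\mathrm{Sh}_n(A)$.*

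Linear maps form a universal hash family. Universality suffices for the usual variance formula, but not for refinement.

## VII. Conclusion

On single reports, variance is one metric among many. On anonymized populations with no overly frequent value, it ranks the standard symmetric protocols for every prior and every bounded gain function with up to $\exp(cn^{1/3})$ actions, whatever the domain size. When values may be frequent, the Fisher matrix takes its place, for domains of size up to $e^{cn}$. The same comparison measures usefulness to the analyst and leakage to the adversary.

## VIII. Perspectives for Future Research

**Longer answers.** We do not know whether the exponent $1/3$ is optimal, or whether answers of nearly $n$ bits can be handled.

**Numerical guarantees.** Our constants are not optimized. They give no useful certificate at the sizes of current deployments.

**Hash families.** Fully random hashing satisfies the theorem and linear hashing does not. The amount of independence required is open.

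## References

[1] R. G. Gonze, N. Fernandes, H. H. Arcolezi, C. Palamidessi, N. Bielova. Beyond epsilon: a principled QIF framework for local differential privacy. arXiv:2605.26465, 2026.

[2] T. Wang, J. Blocki, N. Li, S. Jha. Locally differentially private protocols for frequency estimation. *USENIX Security*, 2017.

[3] M. S. Alvim, K. Chatzikokolakis, A. McIver, C. Morgan, C. Palamidessi, G. Smith. *The Science of Quantitative Information Flow*. Springer, 2020.

[4] N. Fernandes, A. McIver, C. Palamidessi, M. Ding. Universal optimality and robust utility bounds for metric differential privacy. *CSF*, 2022.

[5] L. Le Cam. *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.

[6] M. Ye, A. Barg. Optimal schemes for discrete distribution estimation under locally differential privacy. *IEEE Trans. Inf. Theory*, 2018.

[7] M. Pan. Strict optimality of frequency and distribution estimation under local differential privacy. arXiv:2603.11523, 2026.

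[8] S.-H. Nam, H.-Y. Park, S.-H. Lee. Optimal privacy-utility trade-offs in LDP: functional and geometric perspectives. arXiv:2605.02319, 2026.

[9] M. Jurado, R. G. Gonze, M. S. Alvim, C. Palamidessi. Analyzing the shuffle model through the lens of quantitative information flow. *CSF*, 2023.

[10] S. Takagi, S. P. Liew. Analysis of shuffling beyond pure local differential privacy. arXiv:2601.19154, 2026.

[11] A. Shvets. Fixed-composition shuffle asymptotics in the full-support Gaussian regime. arXiv:2602.09029, 2026.

[12] Y. Han, J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, version of September 2024.

[13] E. Torgersen. *Comparison of Statistical Experiments*. Cambridge University Press, 1991.

[14] A. V. Carter. Deficiency distance between multinomial and multivariate normal experiments. *Ann. Statist.*, 2002.

[15] L. D. Brown, C.-H. Zhang. Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. *Ann. Statist.*, 1998.

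[16] M. van Dijk. On a special class of broadcast channels with confidential messages. *IEEE Trans. Inf. Theory*, 1997.

[17] A. Makur, Y. Polyanskiy. Comparison of channels: criteria for domination by a symmetric channel. *IEEE Trans. Inf. Theory*, 2018.

[18] D. Kunisky. Low coordinate degree algorithms I: universality of computational thresholds for hypothesis testing. *Ann. Statist.*, 2025.

[19] M. Lou, G. Bresler, A. Pananjady. Computationally efficient reductions between some statistical models. arXiv:2402.07717, 2024.

[20] E. Nelson. The free Markoff field. *J. Funct. Anal.*, 1973.

[21] E. Mossel, R. O'Donnell, K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. *Ann. of Math.*, 2010.

[22] Z. Kelley, R. Meka. Random restrictions and PRGs for PTFs in Gaussian space. *CCC*, 2022.

[23] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

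[24] P. Kairouz, S. Oh, P. Viswanath. Extremal mechanisms for local differential privacy. *JMLR*, 2016.

[25] H. S. Witsenhausen. On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.*, 1975.

## Appendix

### A. Proof of Theorem 2

Constants in this part depend only on $M$ and $\gamma$. We may assume that $n$ is large and that $\lambda_j\le2M^2$.

#### 1) Gaussian notation

Let $G$ be a standard Gaussian vector in $\mathbb R^d$, and let $\mathrm{He}_m$ be the Hermite tensor of order $m$. For $g\in L^2(G)$ put $g_m=\mathbb E[g(G)\mathrm{He}_m(G)]$. Then
$$g=\sum_m\frac{\langle g_m,\mathrm{He}_m\rangle}{m!},\qquad\|g\|_2^2=\sum_m\frac{|g_m|^2}{m!}.$$
Write $(n)_m=n(n-1)\cdots(n-m+1)$. We use three standard facts [20], [23].

- For $0\le\rho\le1$, the operator $U_\rho g(x)=\mathbb Eg(\rho x+\sqrt{1-\rho^2}\,G)$ is a positive $L^2$-contraction. It multiplies $g_m$ by $\rho^m$.
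- If $Y$ belongs to the $m$-th Hermite chaos and $p\ge2$, then $\|Y\|_p\le p^{m/2}\|Y\|_2$. This also holds for Hilbert-valued $Y$.
- If $h$ belongs to the $j$-th chaos, then $\mathbb E|\nabla^mh(G)|^2=(j)_m\|h\|_2^2$.

Write $a_S=\bigotimes_{j\in S}a_j$, and let $e_m$ be the elementary symmetric polynomial. For an admissible sequence and a symmetric tensor $t$ of order $m$,
$$\Big\|\sum_{|S|=m}\langle t,a_S\rangle\Big\|_2^2\le e_m(\lambda_1,\dots,\lambda_n)\,|t|^2\le\binom nm(1-\gamma)^m|t|^2.\tag{7}$$
For the first inequality, split off the terms containing $a_n$. They sum to $\langle a_n,R\rangle$ with $R$ determined by the past. They are thus orthogonal to the other terms and have second moment at most $\lambda_n\mathbb E|R|^2$. Now use induction on $n$, applied to the other terms and to each coordinate of $R$. The second inequality is Maclaurin's.

Define
$$\mathcal S_ag=\sum_{S\subseteq[n]}n^{-|S|/2}\langle g_{|S|},a_S\rangle.$$
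By (7) and Cauchy–Schwarz, this operator has $L^2$ norm at most $\gamma^{-1/2}$. The main work is the following statement.

**Lemma 3.** *If $a$ is admissible and $g\ge0$, then $\|(\mathcal S_ag)^-\|_2\le Ke^{-cn^{1/3}}\|g\|_2$.*

#### 2) A convex potential

Let $D=\lfloor c_0n^{1/3}\rfloor$, where $c_0$ is a small constant fixed below. Put $\mu=\gamma/(8e^2D)$. Let $\mathcal H$ be the Hilbert space of polynomials on $\mathbb R^d$ of degree at most $D$, with norm
$$\|F\|^2=\sum_{m\le D}\mu^m|\nabla^mF(0)|^2.$$
The constant polynomial $\mathbf 1$ is a unit vector, and $\langle F,\mathbf 1\rangle=F(0)$. Also
$$\sum_i\|\partial_iF\|^2\le\|F\|^2/\mu.\tag{8}$$

Let $\Gamma$ be a standard Gaussian vector in $\mathcal H$, and put $V=\mathbf 1+\Gamma/\sqrt D$. Define
$$\Psi(F)=\mathbb E\big(\langle F,V\rangle^-\big)^2.$$
This function is convex, has a Lipschitz gradient, and is smooth away from $0$. It satisfies
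$$\Psi(F)\ge(F(0)^-)^2,\qquad\Psi(F+E)\le2\Psi(F)+4\|E\|^2,\tag{9}$$
$$\Psi(F)\le e^{-D/4}\|F\|^2\quad\text{if }F(0)\ge\|F\|/\sqrt2.\tag{10}$$
These follow, respectively, from Jensen's inequality, the bound $\mathbb E\langle E,V\rangle^2\le2\|E\|^2$, and the Gaussian tail.

Write $\Psi''_F(Z)=2\,\mathbb E[\langle Z,V\rangle^2;\ \langle F,V\rangle<0]$ for the Hessian form.

**Lemma 4** (Stable Hessian). *For nonzero $F,F'$, put $z=\min(1,\|F'-F\|/\|F\|)$. Then*
$$e^{-144Dz}\,\Psi''_F\le\Psi''_{F'}\le e^{144Dz}\,\Psi''_F.$$

*Proof.* Let $\nu=F/\|F\|$ and $\alpha=\sqrt D\langle\nu,\mathbf 1\rangle$, and define $\nu',\alpha'$ likewise. Then $\zeta:=\|\nu-\nu'\|\le2z$ and $|\alpha-\alpha'|\le\sqrt D\zeta$.

Let $G_\alpha$ be a standard normal variable conditioned to exceed $\alpha$, independent of $\Gamma$. Conditionally on $\langle F,V\rangle<0$, the vector $V$ has the law of
$$V_F=\mathbf 1+\big(\Gamma-\langle\Gamma,\nu\rangle\nu-G_\alpha\nu\big)/\sqrt D.$$
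Hence $\Psi''_F(Z)=2\Phi(-\alpha)\|\langle Z,V_F\rangle\|_2^2$.

The Gaussian hazard rate is increasing, and is at most $2\sqrt D$ on $(-\infty,\sqrt D]$. This has three consequences.

First, $|\log\Phi(-\alpha)-\log\Phi(-\alpha')|\le2D\zeta$.

Second, the density of $G_\alpha$ is at most $2\sqrt D$, so its variance is at least $1/(48D)$. Therefore $\|\langle Z,V_F\rangle\|_2\ge\|Z\|/(7D)$.

Third, $\|G_\alpha\|_2\le2\sqrt D$. Moreover, under the quantile coupling $dG_\alpha/d\alpha$ is the ratio of the hazard rates at $\alpha$ and at $G_\alpha$, so $|G_\alpha-G_{\alpha'}|\le|\alpha-\alpha'|$. Therefore
$$\|\langle Z,V_F-V_{F'}\rangle\|_2\le\frac{2+\sqrt D+2\sqrt D}{\sqrt D}\,\zeta\|Z\|\le5\zeta\|Z\|.$$

Together these give $\Psi''_{F'}\le e^{2D\zeta}(1+35D\zeta)^2\Psi''_F\le e^{72D\zeta}\Psi''_F$. The bound in terms of $\zeta$ is symmetric in $F$ and $F'$. ∎

#### 3) One replacement

Let $W_t$ be Brownian motion in $\mathbb R^d$, let $\partial_v$ be the derivative along $v$, and let $\Delta$ be the Laplacian. For $F\in\mathcal H$ put
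$$F_t=e^{\partial_{W_t}-t\Delta/2}F.$$
This is a martingale in $\mathcal H$, with $dF_t=\sum_i\partial_iF_t\,dW_t^i$. It never vanishes if $F\ne0$.

**Lemma 5.** *Fix $K_0$. Let $a$ be centered, with $\mathrm{Cov}(a)\preceq\lambda\,\mathrm{Id}$ and $\|\langle v,a\rangle\|_p\le K_0\sqrt p\,|v|$ for $p\ge2$. Suppose that $\lambda+\gamma/2\le nt\le K_0$. If $c_0$ is small enough in terms of $K_0$ and $\gamma$, then for all $F\in\mathcal H$,*
$$\mathbb E\Psi(F+\partial_aF/\sqrt n)\le\mathbb E\Psi(F_t).$$

*Proof.* Assume $F\ne0$. Put $\kappa=\sum_i\Psi''_F(\partial_iF)$ and $\tau=\sqrt{D/n}$. Then $D\tau\le c_0^{3/2}\le1$. Expanding the exponential shows that, for a random variable $z\ge0$,
$$\|z\|_p\le K\sqrt p\,\tau\ \text{ for all }p\ge2
\quad\Longrightarrow\quad
\|e^{144Dz}-1\|_2\le K'D\tau.\tag{11}$$

*The left side.* Let $X=\partial_aF/\sqrt n$ and $z=\min(1,\|X\|/\|F\|)$. For any positive semidefinite form $Q$, Minkowski's inequality in an eigenbasis gives
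$$\|Q(a)^{1/2}\|_p\le K_0\sqrt{p\,\mathrm{tr}\,Q}.$$
By (8), $z$ satisfies the hypothesis of (11). Also $\|\Psi''_F(X)\|_2\le K\kappa/n$ and $\mathbb E\Psi''_F(X)\le\lambda\kappa/n$. Since $\mathbb EX=0$, Taylor's formula and Lemma 4 give
$$\mathbb E\Psi(F+X)-\Psi(F)\le\tfrac12\mathbb E\big[e^{144Dz}\Psi''_F(X)\big]\le\frac{\kappa}{2n}(\lambda+KD\tau).\tag{12}$$

*The right side.* For $s\le t$, let $z_s=\min(1,\|F_s-F\|/\|F\|)$. The $m$-th chaos of $F_s$ is
$$s^{m/2}\big\langle\mathrm{He}_m(W_s/\sqrt s),\nabla^mF\big\rangle/m!.$$
By (8), its $L^2$ norm is at most $(s/\mu)^{m/2}\|F\|$. Hence
$$\|z_s\|_p\le\min\Big(1,\sum_{m\ge1}(ps/\mu)^{m/2}\Big)\le2\sqrt{ps/\mu}\le K\sqrt p\,\tau.$$

Since $\mathbb E\,\partial_iF_s=\partial_iF$, Jensen's inequality, Lemma 4 and Cauchy–Schwarz give
$$\Psi''_F(\partial_iF)\le\Big(\mathbb E\,\Psi''_F(\partial_iF_s)^{1/2}\Big)^2\le\mathbb Ee^{144Dz_s}\cdot\mathbb E\,\Psi''_{F_s}(\partial_iF_s).$$
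Itô's formula and (11) now yield
$$\mathbb E\Psi(F_t)-\Psi(F)=\frac12\int_0^t\sum_i\mathbb E\,\Psi''_{F_s}(\partial_iF_s)\,ds\ge\frac{\kappa t}{2(1+KD\tau)}.\tag{13}$$

For small $c_0$ we have $(\lambda+KD\tau)(1+KD\tau)\le\lambda+\gamma/2\le nt$. The lemma follows from (12) and (13). ∎

#### 4) Proof of Lemma 3

Let $\rho^2=1-\gamma/2$, $a'=a/\rho$ and $h=U_\rho g$. Then $\mathcal S_ag=\mathcal S_{a'}h$. The sequence $a'$ is admissible, with constants $\lambda'_j$ whose average $\bar\lambda$ is at most $1-\gamma/2$.

Let $q$ be the Hermite truncation of $h$ to degree $D$. Then
$$\|\mathcal S_{a'}(h-q)\|_2\le K\rho^D\|g\|_2.\tag{14}$$

**Replacing all steps.** Put $F=e^{\Delta/2}q$, so that $\nabla^mF(0)=q_m$. Then
$$\mathcal S_{a'}q=\Big[\prod_j\big(1+\partial_{a'_j}/\sqrt n\big)F\Big](0).$$
Let $t_j=(\lambda_j'+1-\bar\lambda)/n$. These times sum to 1.

For $j=n,n-1,\dots,1$ in turn, replace the $j$-th factor by an independent Brownian operator run for time $t_j$. All these operators commute. We can therefore apply Lemma 5 at step $j$, conditionally on the past before $j$ and on the Brownian operators already inserted. No replacement decreases $\mathbb E\Psi$.

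After the last replacement the polynomial has the law of $e^{\partial_G-\Delta/2}F=q(G+\cdot)$. By (9),
$$\|(\mathcal S_{a'}q)^-\|_2^2\le\mathbb E\,\Psi\big(q(G+\cdot)\big).\tag{15}$$

**Derivatives of a smoothed positive function.** For fixed $x$, consider the nonnegative random variable $g^x=g(\rho x+\sqrt{\gamma/2}\,G)$. Set
$$\bar h(x)=\|g^x\|_1+e^{-D}\|g^x\|_2.$$
Since $\|g^x\|_1=h(x)$, we have $\|\bar h-h\|_2=e^{-D}\|g\|_2$.

Gaussian integration by parts gives
$$|\nabla^mh(x)|\le(2/\gamma)^{m/2}\,\big|\mathbb E[g^x\,\mathrm{He}_m(G)]\big|.$$
For $1\le m\le D$, take $p=2D/m$ and let $p'$ be its conjugate exponent. For a symmetric unit tensor $t$,
$$\|\langle t,\mathrm{He}_m(G)\rangle\|_p\le p^{m/2}\sqrt{m!}\le(2D)^{m/2}.$$
Interpolation gives
$$\|g^x\|_{p'}\le\|g^x\|_1^{1-m/D}\|g^x\|_2^{m/D}\le e^m\bar h(x).$$
By Hölder's inequality,
$$\mu^m|\nabla^mh(x)|^2\le2^{-m}\,\bar h(x)^2.$$

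Let $P_x\in\mathcal H$ have constant term $\bar h(x)$ and derivatives $\nabla^mP_x(0)=\nabla^mh(x)$ for $1\le m\le D$. Then $\|P_x\|^2\le2\bar h(x)^2$, so (10) gives
$$\mathbb E\Psi(P_G)\le8e^{-D/4}\|g\|_2^2.$$

**The truncation error.** For every $j$,
$$\sum_{m\le D}\mu^m(j)_m\le\sum_m\binom jm(\mu D)^m\le(1+\gamma/4)^j.$$
Also $\rho^2(1+\gamma/4)\le1-\gamma/4$. Summing over the chaoses of order $j>D$, we obtain
$$\sum_{m\le D}\mu^m\,\mathbb E|\nabla^m(h-q)(G)|^2\le(1-\gamma/4)^D\|g\|_2^2.$$
Together with the bound on $\bar h-h$, this gives
$$\mathbb E\|q(G+\cdot)-P_G\|^2\le Ke^{-cD}\|g\|_2^2.$$
By (9), the right side of (15) is at most $Ke^{-cD}\|g\|_2^2$. With (14), this proves Lemma 3. ∎

#### 5) Completion of the proof

Let $b_j=b(Z_j)$ and $f_m=\mathbb E[f\,b_1\otimes\cdots\otimes b_m]$. Since $f$ is symmetric, $f_m$ is a symmetric tensor and
$$\mathcal Tf=\sum_{m=0}^n\mathcal T_mf,\qquad\mathcal T_mf=\sum_{|S|=m}\langle f_m,a_S\rangle.$$
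We have $\binom nm|f_m|^2=\mathbb E\big[f\sum_{|S|=m}\langle f_m,b_S\rangle\big]$. Applying (7) first to $b$ and then to $a$ gives
$$\|\mathcal T_mf\|_2\le(1-\gamma)^m\|f\|_2.\tag{16}$$

Keep $\rho^2=1-\gamma/2$, so that $b/\rho$ is admissible. Let $\eta=Ke^{-cn^{1/3}}$. By Lemma 3,
$$\langle f,\mathcal S_{b/\rho}\,g\rangle\ge-\eta\|f\|_2\|g\|_2\quad\text{for all }g\ge0.$$
Hence the function $\psi=\mathcal S_{b/\rho}^*f$ satisfies $\|\psi^-\|_2\le\eta\|f\|_2$. It also satisfies $\|\psi\|_2\le K\|f\|_2$, and its Hermite coefficients are
$$\psi_m=\rho^{-m}n^{-m/2}(n)_m\,f_m.$$

Let $\Lambda_s$ denote a gamma variable of shape $s$ and scale 1. Let $U$ be the average of $U_R$ over $R=\min(1,\rho n/\Lambda_{n+1})$. This is a positive contraction. Write $U\psi=U\psi^+-U\psi^-$. Apply Lemma 3 to the first term and the norm bound on $\mathcal S_a$ to the second. This gives
$$\|(\mathcal S_aU\psi)^-\|_2\le K\eta\|f\|_2.\tag{17}$$

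For $m\le n$, the density of $\Lambda_{n+1-m}$ relative to $\Lambda_{n+1}$ is $(n)_mx^{-m}$. Therefore $\mathcal S_aU\psi=\sum_ms_m\mathcal T_mf$, where
$$s_m=\frac{(n)_m}{(\rho n)^m}\,\mathbb ER^m=\mathbb E\Big[\min\Big(1,\frac{\Lambda_{n+1-m}}{\rho n}\Big)^m\Big]\in[0,1].$$
For $m\le(1-\rho)n/2$, a Chernoff bound gives
$$1-s_m\le\Pr[\Lambda_{n+1-m}<\rho n]\le e^{-cn}.$$
By (16), the larger values of $m$ contribute an exponentially small amount as well. Thus $\|\mathcal Tf-\mathcal S_aU\psi\|_2\le Ke^{-cn}\|f\|_2$. With (17), this proves Theorem 2. ∎

### B. Remaining Proofs

*Proof of Lemma 2.* By symmetry, $\ell$ is exchangeable. Its covariance is therefore scalar on zero-sum vectors, and taking the trace gives $J$.

Let $\mathcal M$ be a uniformly random matching of $[k]$ with $\lfloor k/2\rfloor$ pairs. Since $\sum_i\ell_i=0$,
$$\mathbb E_{\mathcal M}\sum_{\{i,j\}\in\mathcal M}(v_i-v_j)(\ell_i-\ell_j)=\frac{2\lfloor k/2\rfloor}{k-1}\langle v,\ell\rangle,$$
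and the factor on the right is at least 1.

For a fixed matching, exchangeability lets us multiply the summands by independent signs without changing their joint law. Their squares sum to at most $2e^{2\varepsilon}|v|^2$. Khintchine's and Minkowski's inequalities give the regularity bound. ∎

*Proof of Proposition 1.* Put $t=(ni_B)^{-1/2}$ and $\theta_\pm=(1-t/2)\theta+tv^\pm$. These are distributions, and $\theta_+-\theta_-=tv$. Choose a uniform sign and draw the dataset i.i.d. from the corresponding distribution. The adversary guesses the sign. Its gain is the conditional probability, given the dataset, that the guess is correct.

For $C\in\{A,B\}$, we have $(\theta_\pm C)_y/(\theta C)_y=1+O(t)$ uniformly in $y$. The log-likelihood ratio of one report is therefore $O(t)$. It has mean $\pm\frac12t^2i_C(1+O(t))$ and variance $t^2i_C(1+O(t))$.

The optimal success probability is then
$$\Phi\big(\tfrac12t\sqrt{ni_C}\big)+O(\sqrt t).$$
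This follows from the Berry–Esseen theorem if $nt^2i_C\ge t$, and from Pinsker's inequality otherwise. The argument of $\Phi$ equals $1/2$ for $B$ and is at most $1/(2\sqrt{1+\delta})$ for $A$. Take $K$ large. ∎

Both remaining examples output a sign vector with law $P_0(\xi)(1+\lambda\xi_x)$, where $P_0$ is invariant under $\xi\mapsto-\xi$ and has identity covariance. For linear hashing, $P_0$ is uniform on the vectors $\pm\chi_z$, where $\chi_z(x)=(-1)^{z\cdot x}$. Pairing $\xi$ with $-\xi$ gives
$$v^\top I(\theta)v=\lambda^2\,\mathbb E_{P_0}\frac{\langle v,\xi\rangle^2}{1-\lambda^2\langle\theta,\xi\rangle^2}\in\Big[\lambda^2|v|^2,\ \frac{\lambda^2}{1-\lambda^2}|v|^2\Big].\tag{18}$$

*Proof of Proposition 2.* By (18), $I_A\succeq\frac1{16}\mathrm{Id}$ and $I_B\preceq\frac1{24}\mathrm{Id}$.

Fix an integer $s\ge\max(2,2/r^2)$ and put $\alpha=1/(4s)$. Draw $x_1,\dots,x_s$ independently and uniformly from $[k]$. Each user independently takes one of these $s$ values at random. As $k\to\infty$ and then $n\to\infty$, the dataset is $r$-spread with probability tending to 1.

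Let $\xi$ be the first unerased report of $B$, or any fixed sign vector if there is none. In the same limit,
$$\mathbb E\xi_{x_1}\to2\alpha,\qquad\mathbb E\xi_{x_1}\xi_{x_2}\to0.\tag{19}$$

Now let $\xi$ be any sign vector generated from the reports of $A$. Those reports form an $n\times k$ matrix with columns $c_x\in\{\pm1\}^n$. The posterior of $(x_1,\dots,x_s)$ is proportional to
$$\prod_{j\le n}\Big(1+\alpha\sum_{i\le s}c_{x_i,j}\Big).$$
For fixed $n$ and $k\to\infty$, the empirical distribution of the columns tends to the uniform one. The posterior law of $(c_{x_1},c_{x_2})$ therefore tends to that of $n$ independent pairs of signs. In each pair both signs have mean $\alpha$ and their product has mean 0, so their correlation is $-\alpha^2/(1-\alpha^2)$.

Under the posterior, and given their columns, $x_1$ and $x_2$ are independent and uniform among the indices with those columns. Let $\phi(c)\in[-1,1]$ be the average of $\xi_x$ over the indices with column $c$. The posterior covariance of $\xi_{x_1}$ and $\xi_{x_2}$ is then that of $\phi(c_{x_1})$ and $\phi(c_{x_2})$.

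The maximal correlation of independent copies of a pair equals that of one pair [25]. So this covariance is at least $-\alpha^2/(1-\alpha^2)-o(1)$, uniformly in $\xi$. The two posterior means are equal, and averaging with Jensen's inequality gives
$$\mathbb E\xi_{x_1}\xi_{x_2}\ge(\mathbb E\xi_{x_1})^2-\frac{\alpha^2}{1-\alpha^2}-o(1).$$
The limits (19) violate this inequality by at least $2\alpha^2$. A simulation error of $c$ changes each of the two expectations by at most $2c+o(1)$. Hence every $W$ has error at least a fixed multiple of $\alpha^2$ on some $r$-spread dataset. ∎

*Proof of Proposition 3.* By (18), $I_A\succeq\frac14\mathrm{Id}$ and $I_B\preceq\frac1{15}\mathrm{Id}$.

Fix $z\ne0$. Draw the dataset i.i.d. from one of $\theta_\pm=(1\pm\chi_z)/k$, and let the adversary guess the sign as in Proposition 1.

A report of $A$ carries information about the sign only if its hash is $x\mapsto z\cdot x$. The success probability with $A$ is therefore at most $\frac12+\frac n{2k}$.

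For a report of $B$, the statistic $\langle\chi_z,\xi\rangle/\sqrt k$ has mean $\pm1/(4\sqrt k)$, variance $1-O(1/k)$ and bounded third absolute moment. By the Berry–Esseen theorem, the sign of its sum over the users is correct with probability
$$\Phi\big(\tfrac14\sqrt{n/k}\big)-O(n^{-1/2}).$$
When $k/n$ is a large constant and $n\to\infty$, this exceeds $\frac12+\frac n{2k}$ by a positive constant. ∎
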